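\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{d_{KL}}
\newcommand{\bX}{\mathbf{X}}
\begin{document}

\title{Minimax Risk in Estimating a Threshold of Unknown Type with Many Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the minimax rate for the threshold in a regression with $d$ regressors that may have either a kink or a jump. The cube-root lower bound of Hidalgo, Lee, Lee and Seo is attainable if and only if $d=O(n^{2/3})$. Beyond that point the rate is $d/n$ and then $(d/n^2)^{1/5}$, with a subpolynomial correction where the two meet. In contrast, the dimension costs nothing at a known kink or at a jump of fixed size. One estimator without tuning parameters attains all three polynomial rates, while least squares loses the cube-root rate as soon as $d\geq n^{1/3+\epsilon}$. We also find the order of the smallest jump that a continuity test can detect.
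\end{abstract}

\noindent JEL Classification: C12, C13, C24, C55.

\noindent Keywords: Continuity Test, Kink, Many Regressors, Minimax Rate.

\section{\textbf{INTRODUCTION}}

How precisely a regression threshold can be located depends on how the two regimes meet. With a fixed number of regressors, the error is of order $n^{-1}$ at a jump (Chan, 1993) and $n^{-1/2}$ at a kink that is known to be one (Chan and Tsay, 1998; Hansen, 2017). If the kink is not imposed, least squares has error of order $n^{-1/3}$ (Hidalgo \textit{et al.}, 2019). Hidalgo, Lee, Lee and Seo (2022), henceforth HLLS, prove that no estimator does better than $n^{-1/3}$ uniformly over both types. They close by asking for an estimator that attains their bound and for a treatment of the high-dimensional model.

We take up the two questions together. The number of regressors $d$ may grow up to a small multiple of $n$, and no sparsity is assumed. Our main result shows that the cube root is only the first of several regimes. For a slope change of fixed size and $d\asymp n^{\gamma}$, the minimax $\ell_1$-risk is of order
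\begin{equation}\label{eq:phase}
\begin{cases}
n^{-1/3} & \text{if } 0\leq\gamma\leq 2/3,\\
d/n & \text{if } 2/3\leq\gamma<3/4,\\
n^{-1/4}\exp\{-\Theta(\sqrt{\log n})\} & \text{if } \gamma=3/4,\\
(d/n^2)^{1/5} & \text{if } 3/4<\gamma\leq 1.
\end{cases}
\end{equation}
Over this whole range, the rate $n^{-1/2}$ remains attainable at a known kink and $n^{-1}$ at a jump of fixed size. Many regressors are therefore harmless in each of the two classical models, yet they slow the rate to $n^{-1/5}$ in the model that nests both. The general theorem covers diminishing threshold effects as in Hansen (2000). It also determines how smoothly the mean of the regressors must vary with the threshold variable for the cube root to be restored.

The closest results on the threshold concern a single deterministic regressor. There, Chen (2021) shows that $n^{-1/3}$ is the minimax rate, and Yu \textit{et al.} (2022) treat piecewise polynomials up to logarithmic factors. For high-dimensional threshold regression, Lee \textit{et al.} (2016, 2018) and Li and Yan (2024) obtain rates under sparsity and identification conditions of the jump type. Gao and Wang (2022), Cho \textit{et al.} (2024) and Cho and Li (2025) allow dense coefficients that change at an unknown date. The date is not a regressor in their models, so no kink arises.

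The mechanism behind \eqref{eq:phase} is related to the difficulty of estimating functionals of a dense regression with unknown design covariance; see Verzelen and Gassiat (2018), Kong and Valiant (2018) and Lu (2026). From that literature we take the idea that the inverse covariance matrix is accessible only through polynomials of limited degree. Here the whole sample is larger than the dimension, and the difficulty is confined to a short window next to the threshold. The lower bound must also account for everything that can be learned outside the window. We do this with a prior built from powers of one random unitary matrix and an inequality for mutual information.

Section \ref{sec:model} sets out the model. Section \ref{sec:risk} gives the estimator and the risk bounds, and Section \ref{sec:test} treats the continuity test. Proofs are in the Appendix.

\section{\textbf{MODEL AND ASSUMPTIONS}}\label{sec:model}

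We observe $(Y_i,X_i)$, $i=1,\dots,n$, from
\begin{equation}\label{eq:model}
Y_i=X_i'\beta+X_i'\delta\,\mathbb{I}\{Q_i>\tau\}+U_i,
\end{equation}
where $X_i=(1,Z_i',Q_i)'\in\mathbb{R}^d$ and, conformably, $\delta=(\delta_1,\delta_2',\delta_3)'$. The threshold variable $Q_i$ lies in $[0,1]$ and $\tau\in\mathbb{T}=[1/4,3/4]$. We measure the discontinuity by
\[
J=\{(\delta_1+\delta_3\tau)^2+\|\delta_2\|^2\}^{1/2}.
\]
The model has a kink if $J=0$ and a jump otherwise.

\medskip
\noindent\textbf{Notation}. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\KL$ for the Kullback--Leibler divergence and $\mathcal{I}$ for mutual information. Fix $K\geq100$. Positive constants $c,C$ depend only on $K$, and on $\epsilon$ in statements that involve an $\epsilon$. All statements are for sufficiently large $n$. Put $\mu(q)=E(Z_i\mid Q_i=q)$.

\begin{assumption}\label{A1}
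The pairs $(X_i,U_i)$ are i.i.d., with $E(U_i\mid X_i)=0$ and $E(U_i^2\mid X_i)\leq1$. The density of $Q_i$ lies between $1/K$ and $K$ on $[0,1]$.
\end{assumption}

\begin{assumption}\label{A2}
For all $q,q'\in[0,1]$ and all unit vectors $u$,
\[
\Var(u'Z_i\mid Q_i=q)\geq 1/K,\qquad E\big(e^{(u'Z_i)^2/K}\mid Q_i=q\big)\leq2,
\]
and $\|\mu(q)-\mu(q')\|\leq K|q-q'|^s$, where $s\in[0,1]$.
\end{assumption}

The displayed conditions are dimension-free, sub-Gaussian counterparts of the rank and moment conditions in Assumption 2 of HLLS. When $s=0$ they imply the condition on $\mu$, so no smoothness is imposed. This is the leading case, and the one reported in \eqref{eq:phase}. The errors may be heteroscedastic and need only two moments.

Let $\mathcal{P}=\mathcal{P}(d,\kappa,s)$ be the class of models \eqref{eq:model} that satisfy both assumptions and, as in HLLS, $|\delta_3|\geq\kappa$. Throughout,
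\[
2\leq d\leq c_0n,\qquad n^{-1/2}\leq\kappa\leq1,
\]
where $c_0=c_0(K)<1$ is a small positive constant. Both $d$ and $\kappa$ may vary with $n$. The minimax risk is
\[
R_n=\inf_{\widehat\tau}\sup_{\mathcal{P}}E|\widehat\tau-\tau|.
\]
We write $R_n^\circ$ for the minimax risk over the subclass in which $Q_i$ is uniform, $Z_i\mid Q_i\sim\mathcal{N}(\mu(Q_i),2I)$ and $U_i\mid X_i\sim\mathcal{N}(0,1)$.

\section{\textbf{ESTIMATORS AND RISK BOUNDS}}\label{sec:risk}

The results are expressed through three rates,
\[
r_1=\Big(\frac{1}{n\kappa^2}\Big)^{1/3},\qquad r_2=\frac dn,\qquad r_3=\Big(\frac{d}{n^2\kappa^4}\Big)^{1/(5-4s)},
\]
and their combination
\[
\psi_n=r_1\vee(r_2\wedge r_3).
\]
The first, $r_1$, is the order of the lower bound of HLLS.

\subsection{Estimators}

We locate $\tau$ by repeatedly deciding which regime an interval belongs to.

\medskip
\noindent\textbf{\emph{STEP 1}} Using the observations with odd index, regress $Y_i$ on $X_i$ separately for $Q_i>3/4$ and for $Q_i\leq1/4$. Let $\widehat\delta$ be the first coefficient vector minus the second. Run the same two regressions on the observations with even index. Let $\check\delta$ be the difference and $\check\beta$ the average of these two vectors, so that $\check\beta$ estimates $\beta+\delta/2$. Generalized inverses are used if necessary.

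\medskip
\noindent\textbf{\emph{STEP 2}} For a cell $W=(q_0,q_0+h]$, stack the observations with $Q_i\in W$ into $\mathbf{Y}$ and $\bX=(\mathbf{1},\mathbf{Z},\mathbf{Q})$. Let $\Pi_1$ be the orthogonal projection onto the residual vector from regressing $\mathbf{Q}$ on $\mathbf{1}$. Define $\Pi_2$ likewise from the regression of $\mathbf{Q}$ on $(\mathbf{1},\mathbf{Z})$. A zero residual gives the zero projection. Set
\begin{equation}\label{eq:S}
M=\omega I+\Pi_1+\Pi_2,\qquad \omega=(1+dh)^{-1/2},\qquad S_W=\widehat\delta'\bX'M(\mathbf{Y}-\bX\check\beta).
\end{equation}
Label $W$ \emph{upper} if $S_W>0$, and \emph{lower} otherwise or if it is empty.

\medskip
\noindent\textbf{\emph{STEP 3}} Start from $(1/4,3/4]$. Cut the current interval into consecutive quarters $W_1,\dots,W_4$. If $W_2$ is upper, keep $W_1\cup W_2$. Otherwise keep $W_2\cup W_3$ if $W_3$ is upper, and $W_3\cup W_4$ if it is lower. Repeat until the length is at most $1/n$, and return the midpoint.

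\medskip
\noindent\textbf{\emph{STEP 4}} Carry out \emph{STEPS 1--3} on each of five disjoint subsamples of size $\lfloor n/5\rfloor$. The estimator $\widehat\tau$ is the median of the five results.

\medskip
The three parts of $M$ serve different purposes. The first uses the whole fitted difference between the regimes, discounted for the noise in $d$ estimated coefficients. The second uses only the trend in $Q_i$, which is measured precisely but may be confounded by $Z_i$. The third removes the confounding in cells with enough observations. No knowledge of $\kappa$, $s$, $J$ or the error variance is used.

For comparison, let $\widetilde\tau$ be the point of $\mathbb{T}$ closest to $-\widehat\delta_1/\widehat\delta_3$. This estimator presumes a kink.

\begin{proposition}\label{P:upper}
For every model in $\mathcal{P}$,
\[
E|\widehat\tau-\tau|\leq C\min\Big\{\psi_n,\ \ r_1+\frac{\|\delta_2\|}{\kappa},\ \ \frac1n+\frac1{nJ^2}+\frac{d}{n^2J^4}\Big\}.
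\]
If $J=0$, then $E|\widetilde\tau-\tau|\leq C(n\kappa^2)^{-1/2}$.
\end{proposition}

For fixed $d$ we have $\psi_n\asymp r_1$, so $\widehat\tau$ attains the order of the bound of HLLS. For every $d\leq c_0n$, it has risk $O(1/n)$ at a jump of fixed size and $O(r_1)$ at a kink. The usual estimator does not share the last property, even when the extra regressors are independent noise.

\begin{proposition}\label{P:LS}
Let $Y_i=(Q_i-1/2)\mathbb{I}\{Q_i>1/2\}+U_i$, where $Q_i$ is uniform and $(Z_i',U_i)'$ is standard normal and independent of $Q_i$. Let $\widehat\tau_{LS}$ be obtained by minimizing the sum of squared residuals in \eqref{eq:model} over $(\beta,\delta,\tau)\in\mathbb{R}^{2d}\times\mathbb{T}$. If $d\geq n^{1/3+\epsilon}$ for some $\epsilon>0$, then
\[
\Pr\big\{|\widehat\tau_{LS}-\tau|\geq c\,(d/n^2)^{1/5}\big\}\geq c.
\]
\end{proposition}

\subsection{Risk Bounds}

The terms $r_2$ and $r_3$ in Proposition \ref{P:upper} cannot be removed by any estimator.

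\begin{proposition}\label{P:lower}
\textbf{(a)} Uniformly over integers $2\leq k\leq(\log n)/10$,
\[
R_n\geq c\,\big[r_1\vee\min\{r_2\,n^{-4/k},\ r_3\,e^{-5k}\}\big].
\]
\textbf{(b)} $R_n\geq R_n^\circ\geq c\,\big[r_1\vee\min\{r_1^{3/4}r_2^{1/4},\ r_3\}\big]$.
\end{proposition}

In the least favourable models, $\mu(q)$ moves inside a short window so that $\mu(q)'\delta_2$ cancels the trend $\delta_1+\delta_3q$. The regime of the window then shows essentially only in the covariance $\nu=\Sigma\delta_2$ between $Z_i$ and $Y_i$, where $\Sigma$ is the conditional variance of $Z_i$ in the window. To detect $\nu$ one needs some knowledge of its direction. In part (a), that direction is separated from the direction of $\mu$ by $k$ applications of an unknown rotation. Choosing $k$ leads to the main result.

\begin{theorem}\label{T:main}
Let $\epsilon>0$ be fixed.

\noindent\textbf{(a)} $R_n\asymp r_1$ if and only if $r_2\wedge r_3=O(r_1)$. The same holds for $R_n^\circ$.

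\noindent\textbf{(b)} If $r_2/r_3\notin(n^{-\epsilon},n^{\epsilon})$, then
\[
R_n\asymp\psi_n=\Big(\frac1{n\kappa^2}\Big)^{1/3}\vee\Big\{\frac dn\wedge\Big(\frac d{n^2\kappa^4}\Big)^{1/(5-4s)}\Big\}.
\]
In all cases, $c\,\psi_ne^{-C\sqrt{\log n}}\leq R_n\leq C\psi_n$.

\noindent\textbf{(c)} If $\epsilon\leq r_2/r_3\leq1/\epsilon$ and $r_3\geq n^\epsilon r_1$, then $\log(\psi_n/R_n)\asymp\sqrt{\log n}$.
\end{theorem}

The theorem covers every power law $d\asymp n^\gamma$, $\kappa\asymp n^{-\varphi}$ with $s$ fixed. For $s=0$ the transitions are at $\gamma=(2+2\varphi)/3$ and $\gamma=3/4+\varphi$, and $\varphi=0$ gives \eqref{eq:phase}. If $d\asymp n$ and $1/4<\varphi<1/2$, no estimator is uniformly consistent, although $\widetilde\tau$ converges at rate $n^{\varphi-1/2}$ when continuity is known.

\begin{remark}
For fixed $\kappa$, part (a) says that the cube-root rate is attainable exactly when $d=O(n^{\max\{2,\,1+4s\}/3})$. It therefore survives at $d\asymp n$ if and only if $s\geq1/2$. This boundary is the same for $R_n^\circ$, where the conditional variance of $Z_i$ is constant and known. The slower rates in part (b) use a conditional variance that is unknown near the threshold.
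\end{remark}

\section{\textbf{TESTING CONTINUITY}}\label{sec:test}

We now test $H_0:J=0$ within the subclass of $\mathcal{P}$ where $|\delta_3|\leq K\kappa$. With $\widehat\delta$ and $\check\delta$ computed from the full sample, put
\[
T_{1n}=\widehat\delta_2'\check\delta_2,\qquad T_{2n}=|\widehat\delta_1+\widehat\delta_3\widehat\tau|,\qquad J_n=\Big(\frac\kappa n\Big)^{1/3}\vee\Big(\frac d{n^2}\Big)^{1/4}.
\]
The total error of a test is the sum of its largest type I and largest type II error probabilities.

\begin{theorem}\label{T:test}
For each $\epsilon\in(0,1)$ there are constants $A,c,C>0$ with the following properties. The test that rejects when $T_{1n}>AJ_n^2$ or $T_{2n}>AJ_n$ has total error at most $\epsilon$ against $J\geq CJ_n$. Every test has total error at least $1-\epsilon$ against $J\geq cJ_n$.
\end{theorem}

The second term of $J_n$ is the usual detection boundary for a dense coefficient vector (Ingster \textit{et al.}, 2010). For $\kappa=1$, $s=0$ and $d\asymp n$, the boundary is $n^{-1/4}$, while the least favourable models for estimation have jumps of order $n^{-1/5}$. In those models the discontinuity is detectable, but detecting it does not make the threshold easier to locate. This differs from the fixed-dimensional problem, where the hardest jumps lie at the edge of detectability.

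\section{\textbf{CONCLUSION}}

The cube-root bound is the minimax rate for a threshold of unknown type only up to an explicit number of regressors, beyond which two slower rates take over. We have not determined the leading constants, or the exact subpolynomial factor throughout the zone $r_2/r_3=n^{o(1)}$. Our upper bounds assume independent observations, and the constant $A$ in Theorem \ref{T:test} is not calibrated to an exact level. Dependent data and a bootstrap calibration are natural next steps.

\appendix

\section{\textbf{PROOFS OF MAIN THEOREMS}}

\subsection{\textbf{Proof of Proposition \ref{P:upper}}}

\emph{From cells to risk.} Consider one of the five subsamples. Call $W=(q_0,q_0+h]$ mislabelled if it is labelled upper while $q_0+h\leq\tau$, or lower while $\tau\leq q_0$. Let $\pi(h)$ be the largest probability of mislabelling among the at most six dyadic cells of length $h$ contained in $[\tau-3h,\tau+3h]\cap\mathbb{T}$.

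If $\tau$ is in the closure of the current interval and neither $W_2$ nor $W_3$ is mislabelled, then $\tau$ is in the closure of the next interval. If $\tau$ is first lost at a step with quarters of length $h$, the final error is at most $4h$. So for $t\geq1/n$, the error exceeds $t$ with probability at most $6\sum_{h>t/4}\pi(h)$, summed over dyadic $h$. Suppose that, for some $r\geq1/n$,
\begin{equation}\label{eq:goal}
\pi(h)\leq C(r/h)^{1/2}\quad\text{for all }h.
\end{equation}
The median is off by more than $t$ only if three of the five independent results are. Hence $\Pr\{|\widehat\tau-\tau|>t\}\leq C(r/t)^{3/2}$ for $t\geq r$, and $E|\widehat\tau-\tau|\leq Cr$. It remains to verify \eqref{eq:goal}, which is trivial unless $h/r$ is large.

\medskip
\emph{One cell.} Fix one of these cells that lies in a single regime. Let $m$ be its number of observations and $g=\bX\delta$. We claim that for every $a>0$,
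\begin{equation}\label{eq:cell}
\Pr\{W\text{ is mislabelled}\}\leq \frac Ca+\Pr\{g'Mg<a\}+\frac C{nh}.
\end{equation}
The claim also holds if we add to $M$ one more projection of rank at most one that depends only on the regressors.

By Lemma \ref{L:design} and Chebyshev's inequality, outside an event of probability $C/(nh)$ the four Gram matrices in \emph{STEP 1} are at least $cnI$, and
\[
m\asymp nh,\qquad\|\bX\|^2\leq Cn,\qquad\|\bX\|_F^2\leq Cnhd.
\]
Here we used that $c_0$ is small and that $E(\|X_i\|^4\mid Q_i)\leq Cd^2$. Condition on regressors with these properties. The vectors
\[
\zeta_1=\bX(\widehat\delta-\delta),\qquad\zeta_2=\mathbf{U}-\bX(\check\beta-\beta-\delta/2)
\]
involve disjoint sets of errors, so they are independent. Both have mean zero, with $\Var\zeta_1\preceq C\bX\bX'/n\preceq CI$ and $\Var\zeta_2\preceq CI$. Moreover $S_W=(g+\zeta_1)'M(\pm g/2+\zeta_2)$, with the plus sign in the upper regime. Its mean is $\pm g'Mg/2$, and its variance is at most
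\[
Cg'M^2g+\frac Cn\|M\bX\|_F^2\leq Cg'Mg+\frac Cn\big(\omega\|\bX\|_F+3\|\bX\|\big)^2\leq C(g'Mg+1),
\]
since $0\preceq M\preceq4I$ and $\omega^2dh\leq1$. Chebyshev's inequality gives \eqref{eq:cell}.

\medskip
\emph{The signal.} We have $g'Mg=\omega\|g\|^2+\|\Pi_1g\|^2+\|\Pi_2g\|^2$. For a suitable constant $C_1$, we show that
\begin{align}
\|g\|^2&\geq cnhJ^2,\label{eq:g0}\\
\|\Pi_1g\|&\geq\sqrt{nh}\,\big(c|\delta_3|h-Ch^s\|\delta_2\|\big),\label{eq:g1}\\
\|\Pi_2g\|^2&\geq cn\kappa^2h^3\qquad\text{if }h\geq C_1r_2.\label{eq:g2}
\end{align}
The failure probabilities are at most $C/(nh)$ for \eqref{eq:g0} and \eqref{eq:g2}, and at most $C/(nh^3)\leq C(r_1/h)^3$ for \eqref{eq:g1}.

With $T_i=(Q_i-q_0)/h$, the entries of $g$ are $(\delta_1+\delta_3q_0)+Z_i'\delta_2+\delta_3hT_i$. By Lemma \ref{L:design} and $|q_0-\tau|\leq3h$, their second moment is of order $J^2+\delta_3^2h^2$, and their fourth moment is at most a constant times its square. Chebyshev's inequality yields \eqref{eq:g0}.

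For \eqref{eq:g1}, let $w$ be the unit vector in the direction of the centred vector $\mathbf{Q}-\bar Q\mathbf{1}$. Then
\[
w'g=\delta_3\|\mathbf{Q}-\bar Q\mathbf{1}\|+\sum_iw_i\{\mu(Q_i)-\mu(q_0)\}'\delta_2+\sum_iw_i\{Z_i-\mu(Q_i)\}'\delta_2.
\]
The norm in the first term is at least $ch\sqrt{nh}$ except with probability $C/(nh)$. The second term is at most $K\sqrt m\,h^s\|\delta_2\|$ in absolute value. Given the $Q_i$, the third has mean zero and variance at most $C\|\delta_2\|^2$. It therefore exceeds $\sqrt{nh}\,h^s\|\delta_2\|$ in absolute value with probability at most $C/(nh^3)$.

Finally, $\|\Pi_2g\|$ equals $|\delta_3|h$ times the distance from $\mathbf{T}=(T_i)$ to the span of $(\mathbf{1},\mathbf{Z})$. That distance is at least the smallest singular value of $(\mathbf{1},\mathbf{Z},\mathbf{T})$. Lemma \ref{L:design} gives \eqref{eq:g2}.

\medskip
\emph{Conclusion.} By \eqref{eq:cell} and \eqref{eq:g2}, condition \eqref{eq:goal} holds with $r=r_1\vee r_2$. Next, $\omega\geq\frac12\min\{1,(dh)^{-1/2}\}$ implies
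\begin{equation}\label{eq:omega}
\omega\,n\kappa^2h^{3-2s}\geq\tfrac12\min\big\{(h/r_1)^3,\ (h/r_3)^{(5-4s)/2}\big\}.
\end{equation}
Let $h\geq r=r_1\vee r_3$. If $\|\delta_2\|\leq c\kappa h^{1-s}$ with $c$ small enough, \eqref{eq:g1} gives $g'Mg\geq c(h/r_1)^3$. Otherwise \eqref{eq:g0} and \eqref{eq:omega} give $g'Mg\geq c(h/r)^{1/2}$. So \eqref{eq:goal} holds for this $r$ too. The smaller of the two values of $r$ is $\psi_n$.

In the same way, \eqref{eq:g1} with $h^s\leq1$ gives \eqref{eq:goal} for $r=r_1+\|\delta_2\|/\kappa$. Also, \eqref{eq:g0} gives $g'Mg\geq c\min\{nhJ^2,(n^2J^4h/d)^{1/2}\}$, which proves the third bound.

Now let $J=0$. Except with probability $C/n$, the Gram matrices of \emph{STEP 1} are at least $cnI$. Given such regressors, $E|\widehat\delta_1+\widehat\delta_3\tau|\leq Cn^{-1/2}$ and $\Pr\{|\widehat\delta_3|<\kappa/2\}\leq C/(n\kappa^2)$. The last assertion follows from $|\widetilde\tau-\tau|\leq1\wedge(|\widehat\delta_1+\widehat\delta_3\tau|/|\widehat\delta_3|)$.\hfill$\blacksquare$

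\subsection{\textbf{Proof of Proposition \ref{P:LS}}}

Put $r=(d/n^2)^{1/5}$, so that $nr^3=\sqrt{dr}\geq n^{3\epsilon/5}$. Let $\bX(t)$ have rows $(X_i'\mathbb{I}\{Q_i\leq t\},X_i'\mathbb{I}\{Q_i>t\})$, and let $\Pi(t)$ project onto its columns. Write $f$ for the vector of conditional means, $f_t=(I-\Pi(t))f$ and $\Delta(t)=\mathbf{U}'\{\Pi(t)-\Pi(\tau)\}\mathbf{U}$. The profiled sum of squares satisfies
\begin{equation}\label{eq:RSS}
\mathbb{S}(t)-\mathbb{S}(\tau)=\|f_t\|^2+2f_t'\mathbf{U}-\Delta(t).
\end{equation}

Let $0<\eta'<\eta$ be constants to be chosen. With probability tending to one, the Gram matrices for $Q_i\leq1/4$ and $Q_i>3/4$ are at least $cnI$, the full Gram matrix is at most $CnI$, and $\|X_i\|^2\asymp d$ for all $i$. In addition, the numbers of $Q_i$ in $(\tau,\tau+\eta r]$ and in $[\tau-\eta'r,\tau+\eta'r]$ are within a factor of two of their means. Condition on such regressors.

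For $t<t'$ in $\mathbb{T}$ and $b=(b_1',b_2')'$,
\[
\|(I-\Pi(t'))\bX(t)b\|^2\asymp\sum_{t<Q_i\leq t'}\{X_i'(b_2-b_1)\}^2.
\]
The upper bound follows by comparing $\bX(t)b$ with $\bX(t')b$. For the lower bound, note that for any $a=(a_1',a_2')'$,
\[
\|\bX(t)b-\bX(t')a\|^2\geq cn\|b_1-a_1\|^2+\sum_{t<Q_i\leq t'}\{X_i'(b_2-a_1)\}^2,
\]
and the first term on the right is at least $c\sum_{t<Q_i\leq t'}\{X_i'(b_1-a_1)\}^2$.

Suppose that $j$ observations lie in $(t,t']$. Both projections have rank $2d$, and the eigenvalues of $\bX(t)'\bX(t)$ are of order $n$. Therefore
\[
\|\Pi(t)-\Pi(t')\|_F^2=2\tr\{(I-\Pi(t'))\Pi(t)\}\asymp\frac1n\sum_{t<Q_i\leq t'}\|X_i\|^2\asymp\frac{jd}n.
\]
Thus $\Delta(t')-\Delta(t)$ is a centred Gaussian quadratic form with variance of order $jd/n$ and fourth moment at most $C(jd/n)^2$. Let $t_1=\tau+\eta r$. H\"older's inequality gives $E\Delta(t_1)_+=\frac12E|\Delta(t_1)|\geq c\sqrt{\eta dr}$. The Paley--Zygmund inequality and the maximal inequality of Billingsley (1968, Theorem 12.2) now give
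\[
\Pr\{\Delta(t_1)\geq c_1\sqrt{\eta dr}\}\geq c_1,\qquad
\Pr\Big\{\max_{|t-\tau|\leq\eta'r}|\Delta(t)|\geq y\Big\}\leq\frac{C(\eta'dr)^2}{y^4},
\]
with $c_1,C$ free of $\eta,\eta'$.

There are at most $n+1$ distinct vectors $f_t$. With probability tending to one, $|f_t'\mathbf{U}|\leq2\|f_t\|\sqrt{\log n}$ for all of them, and then
\[
-4\log n\leq\|f_t\|^2+2f_t'\mathbf{U}\leq2\|f_t\|^2+4\log n.
\]
Also $\|f_{t_1}\|^2\leq2n\eta^3r^3=2\eta^3\sqrt{dr}$ and $\log n=o(\sqrt{dr})$. Take $y=c_1\sqrt{\eta dr}/2$, and choose first $\eta$ and then $\eta'$ small. By \eqref{eq:RSS}, with probability at least $c_1/2$ we have $\mathbb{S}(t_1)<\mathbb{S}(t)$ for all $|t-\tau|\leq\eta'r$.\hfill$\blacksquare$

\subsection{\textbf{Proof of Proposition \ref{P:lower}}}

In all models below, $Q_i$ is uniform, $\beta=0$, and $U_i$ is standard normal and independent of $X_i$.

The bound $R_n^\circ\geq cr_1$ is the two-point argument of HLLS. Take $Z_i\sim\mathcal{N}(0,2I)$ independent of $Q_i$, and $X_i'\delta=\kappa(Q_i-1/2)$. The laws of the sample under $\tau=1/2$ and $\tau=1/2+h$ have divergence
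\begin{equation}\label{eq:two}
n\kappa^2h^3/6.
\end{equation}
Le Cam's method with $h=r_1/4$ proves the bound.

Now let $h$ be $\eta$ times the minimum in (a) or in (b), for a small constant $\eta$. We may assume $h\geq r_1$, since otherwise there is nothing more to prove. In both parts it follows that
\begin{equation}\label{eq:hrange}
n^{-1/3}\leq h\leq\eta d/n,\qquad d\geq n^{2/3},\qquad dh^2\geq1.
\end{equation}

\emph{The priors.} Suppose $d-2=2p$. If $d$ is odd, add one independent $\mathcal{N}(0,2)$ regressor with zero coefficients. Identify $\mathbb{R}^{2p}$ with $\mathbb{C}^p$. Let $O$ be Haar distributed on the unitary group of $\mathbb{C}^p$, regarded as a real orthogonal matrix. Fix a unit vector $e_0$, put $\lambda=(3-\sqrt5)/2$, and define
\[
\begin{array}{lllll}
\text{in (a):}&\mathbf{e}=e_0,&B=I-O,&\nu=\rho\,O^ke_0,&\rho=5\kappa h^{1-s}\lambda^{-k};\\[2pt]
\text{in (b):}&\mathbf{e}=Oe_0,&B=I,&\nu=\rho\,Oe_0,&\rho=2\kappa h^{1-s}.
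\end{array}
\]
The matrix $\Sigma=I+BB'$ has eigenvalues in $[1,5]$. Since $\log(1/\lambda)<1$ and $5-4s\geq1$,
\begin{equation}\label{eq:rho}
n^2h\rho^4/d\leq625\,\eta\,e^{-k}\ \text{ in (a)},\qquad n^2h\rho^4/d\leq16\,\eta\ \text{ in (b)}.
\end{equation}
In particular $nh\rho^4\leq C\eta$, and so $\rho\to0$.

Let $W=(1/2,1/2+h]$. Let $T(q)$ rise linearly from 0 to 1 on $W$, fall linearly to 0 on $(1/2+h,1/2+2h]$, and vanish elsewhere. Given $O$ and $Q_i=q$, let $Z_i$ be normal with mean $\mu(q)=h^sT(q)\mathbf{e}$. Its variance is $\Sigma$ for $q\in W$ and $2I$ otherwise. Assumption \ref{A2} holds, and in (b) the variance is $2I$ everywhere. Set
\[
\delta_2=\Sigma^{-1}\nu,\qquad\delta_3=-h^{s-1}\mathbf{e}'\delta_2,\qquad\delta_1=-\delta_3/2.
\]
Then $X_i'\delta=\{Z_i-\mu(Q_i)\}'\delta_2$ whenever $Q_i\in W$. Let $\mathbb{P}_0$ and $\mathbb{P}_1$ be the laws of the sample, averaged over $O$, under $\tau=1/2+h$ and $\tau=1/2$ respectively. For any estimator,
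\begin{equation}\label{eq:lecam}
\sup\Pr\{|\widehat\tau-\tau|\geq h/2\}\geq\tfrac12\{1-d_{TV}(\mathbb{P}_0,\mathbb{P}_1)\}-\Pr\{|\delta_3|<\kappa\},
\end{equation}
where the supremum is over the relevant class and $d_{TV}$ is total variation distance.

\medskip
\emph{The slope change.} In (b), $\delta_3=-\kappa$. In (a), $\Sigma=3I-O-O^{-1}$. The identities $\lambda+\lambda^{-1}=3$ and $\lambda^{-1}-\lambda=\sqrt5$ give
\[
\Sigma^{-1}=\frac1{\sqrt5}\sum_{j\in\mathbb{Z}}\lambda^{|j|}O^j.
\]
Multiplying $O$ by a complex number of modulus one preserves its law, so $EO^j=0$ for $j\neq0$. Hence $E\delta_3=-h^{s-1}\rho\lambda^k/\sqrt5=-\sqrt5\,\kappa$. The map $O\mapsto e_0'\Sigma^{-1}O^ke_0$ is $(k+2)$-Lipschitz, because $\|\Sigma^{-1}\|\leq1$. By Lemma \ref{L:haar}, $\Var\delta_3\leq Ck^2h^{2s-2}\rho^2/d$. Using \eqref{eq:hrange} and $\lambda^{-2k}\leq n^{1/5}$, we obtain both
\begin{equation}\label{eq:var3}
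\Var\delta_3\leq Ck^2\rho^2\qquad\text{and}\qquad\Var\delta_3=o(\kappa^2).
\end{equation}
So the last term of \eqref{eq:lecam} tends to zero. It remains to show that $d_{TV}(\mathbb{P}_0,\mathbb{P}_1)\leq1/2$.

\medskip
\emph{Reversing the regression.} For $\theta\in\{0,1\}$, consider generating the observations with $Q_i\in W$ by
\begin{equation}\label{eq:reverse}
Z_i=\mu(Q_i)+B\xi_i+V_i,\qquad V_i=\theta\nu Y_i+N_i,
\end{equation}
where $Y_i,\xi_i,N_i$ are standard normal, independent of each other and of $O$. The other observations are generated as before. For $\theta=0$ this is exactly $\mathbb{P}_0$. Call the law for $\theta=1$ $\widetilde{\mathbb{P}}_1$. Given $O$ and $Q_i\in W$, the pair $(Z_i-\mu(Q_i),Y_i)$ is centred normal under $\mathbb{P}_1$ and $\widetilde{\mathbb{P}}_1$, with respective variances
\[
\begin{pmatrix}\Sigma&\nu\\\nu'&1+\nu'\Sigma^{-1}\nu\end{pmatrix},\qquad
\begin{pmatrix}\Sigma+\nu\nu'&\nu\\\nu'&1\end{pmatrix}.
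\]
Both matrices are at least $I/2$, and they differ by at most $2\rho^2$ in Frobenius norm. The divergence between the two normal laws is thus at most $C\rho^4$. By convexity,
\begin{equation}\label{eq:proxy}
\KL(\mathbb{P}_1,\widetilde{\mathbb{P}}_1)\leq Cnh\rho^4\leq C\eta.
\end{equation}

To compare $\widetilde{\mathbb{P}}_1$ with $\mathbb{P}_0$, condition on the $Q_i$. With probability tending to one, $W$ is not empty and at most $4nh$ of the $Q_i$ lie in $(1/2,1/2+2h]$. Assume this from now on, and write $i\in W$ for $Q_i\in W$.

In each part we reveal extra variables, including the $V_i$, which can only increase the divergence. Let $t=\sum_{i\in W}Y_i^2$, so that $Et\leq4nh$ and $Et^2\leq C(nh)^2$. Given $(Y_i)_{i\in W}$, an orthogonal transformation turns $(V_i)_{i\in W}$ into
\[
V=t^{-1/2}\sum_{i\in W}Y_iV_i=\theta\sqrt t\,\nu+N,\qquad N\sim\mathcal{N}(0,I),
\]
and independent standard normal vectors, which can be discarded.

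\medskip
\emph{Part (a).} Let $\mathcal{G}$ be generated by $(Y_i,\xi_i,O\xi_i)_{i\in W}$ and $(Z_i)_{i\notin W}$, and let $D=(Y_i)_{i\notin W}$. By \eqref{eq:reverse}, these variables and the $V_i$ determine the sample. The joint law of $(O,\mathcal{G},D)$ does not depend on $\theta$. We apply Lemma \ref{L:KL} conditionally on $\mathcal{G}$, and bound its three ingredients in turn.

First, consider the mean of $\nu$. Let $\Pi$ project onto the complex span $\mathcal{E}$ of the $\xi_i$, whose dimension is at most $4nh\leq p/2$. Conditioning on $\mathcal{G}$ fixes $O\Pi$. The conditional law of $O$ is that of $O\Pi+O_0\widetilde O(I-\Pi)$, where $O_0$ is a fixed unitary extension of $O|_{\mathcal{E}}$ and $\widetilde O$ is Haar distributed on the unitary group of $\mathcal{E}^\perp$. Expand the $k$th power of this sum. Every term that contains $\widetilde O$ has mean zero, again by invariance under multiplication by a unit complex number. Thus
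\[
E(\nu\mid\mathcal{G})=\rho\,(O\Pi)^ke_0,\qquad\|E(\nu\mid\mathcal{G})\|\leq\rho\,\|\Pi O\Pi\|^{k-1}.
\]
The projection $\Pi$ is independent of $O$. The norm $\|\Pi O\Pi\|$ is at most twice the maximum of $a'Ob$ over $a,b$ in a $1/4$-net of the unit sphere of $\mathcal{E}$, and there is such a net with at most $9^{8nh}$ points. Lemma \ref{L:haar} and a union bound give $\|\Pi O\Pi\|^2\leq Cnh/d$ except with probability $e^{-nh}$. For small $\eta$ we have $Cnh/d\leq n^{-4/k}$, and therefore
\[
E\|E(\nu\mid\mathcal{G})\|^2\leq n^{-2}+e^{-nh}.
\]

Second, $u'\nu$ is a $k\rho\|u\|$-Lipschitz function of $\widetilde O$. By Lemma \ref{L:haar}, we may take $v=Ck^2\rho^2/d$ in Lemma \ref{L:KL}.

Third, mutual information is at most the average divergence from any reference law that does not depend on $O$. As reference for $D$, take the regression in which $X_i'\delta$ is replaced by $(E\delta_3)(Q_i-1/2)$. This gives
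\[
\mathcal{I}(O;D\mid\mathcal{G})\leq\sum_{i\notin W}E\big\{(Z_i'\delta_2)^2+(\delta_3-E\delta_3)^2\mid\mathcal{G}\big\}.
\]
These $Z_i$ are independent of $O$, so by \eqref{eq:var3} the right side has mean at most $Cnk^2\rho^2$.

None of the three bounds involves $(Y_i)_{i\in W}$, so they are independent of $t$. Averaging Lemma \ref{L:KL} over $\mathcal{G}$ and using \eqref{eq:rho}, the divergence of $\widetilde{\mathbb{P}}_1$ from $\mathbb{P}_0$ given the $Q_i$ is at most
\[
4nh(n^{-2}+e^{-nh})+Ck^4\frac{n^2h\rho^4}d\leq o(1)+C\eta k^4e^{-k}\leq o(1)+C\eta.
\]

\emph{Part (b).} Condition on $(Y_i)_{i\in W}$. Let $D$ consist of $(\mu(Q_i)+\xi_i)_{i\in W}$ and $(Z_i,Y_i)_{i\notin W}$. Now $E\nu=0$ and we may take $v=C\rho^2/d$. Use as reference the law with $\mu=0$, $\delta_2=0$ and the same nonrandom $\delta_1,\delta_3$. It gives $\mathcal{I}(O;D)\leq C(nh^{1+2s}+n\rho^2)$. By Lemma \ref{L:KL}, the divergence given the $Q_i$ is at most
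\[
\frac{Cnh\rho^2}d\,(nh^{1+2s}+n\rho^2)\leq C\,\frac{h^4}{r_1^3r_2}+C\,\frac{n^2h\rho^4}d\leq C\eta.
\]

In both parts, Pinsker's inequality and \eqref{eq:proxy} give $d_{TV}(\mathbb{P}_0,\mathbb{P}_1)\leq C\sqrt\eta+o(1)$. For small $\eta$, \eqref{eq:lecam} shows that the minimax risk is at least $h/10$.\hfill$\blacksquare$

\subsection{\textbf{Proof of Theorem \ref{T:main}}}

Part (a) follows from Propositions \ref{P:upper} and \ref{P:lower}(b). The upper bounds in (b) are in Proposition \ref{P:upper}. For the lower bounds, assume $\epsilon\leq1/2$ and apply Proposition \ref{P:lower}(a). Take $k=\lfloor(\epsilon\log n)/5\rfloor$ if $r_2\leq n^{-\epsilon}r_3$, take $k=\lceil4/\epsilon\rceil$ if $r_3\leq n^{-\epsilon}r_2$, and take $k=\lceil\sqrt{\log n}\rceil$ for the general bound.

It remains to prove the upper bound on $R_n$ in (c). Let $x=c_2\sqrt{\log n}$, $k=\lceil C_2x\rceil$ and $r=r_3e^{-x}$, with constants chosen below. We add a projection $\Pi_3$ to $M$ in \eqref{eq:S} and verify \eqref{eq:goal} for this $r$.

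\medskip
\emph{The projection.} In a cell with $m$ observations, form $k+1$ batches of $\ell=\lfloor m/(2k+2)\rfloor$ disjoint pairs each, in the order of the indices. If $\ell=0$, put $\Pi_3=0$. Let $(\widetilde T,\widetilde Z)$ denote the difference of $(T_i,Z_i)$ within a pair, where $T_i=(Q_i-q_0)/h$. By Lemma \ref{L:design}, the second moment matrix of $(\widetilde T,\widetilde Z)$ has eigenvalues of order one. Let $G=E\widetilde Z\widetilde Z'$. There are constants $\eta>0$ and $\lambda_0<1$, depending only on $K$, such that $0\preceq I-\eta G\preceq\lambda_0I$. Starting from $b_0=0$, set
\[
b_j=b_{j-1}+\frac\eta\ell\sum_{\text{batch }j}\widetilde Z(\widetilde T-\widetilde Z'b_{j-1}),\qquad j=1,\dots,k.
\]
Let $w$ have entries $\pm(\widetilde T-\widetilde Z'b_k)$ on the two members of each pair in the last batch, and zeros elsewhere. Let $\Pi_3$ project onto $w$. It depends only on the regressors, so \eqref{eq:cell} applies.

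\medskip
\emph{Reduction.} Since $r\geq r_1$, cells with $h\geq C_1r_2$ are covered by \eqref{eq:g2}. For $r\leq h<C_1r_2$ we have $r/h\geq ce^{-x}$, so it suffices to prove $\pi(h)\leq Ce^{-x}$. In this range,
\[
nh^3\geq n\kappa^2h^3\geq n^{3\epsilon}e^{-3x}\geq n^{2\epsilon}.
\]
If $\|\delta_2\|>e^{2x}|\delta_3|h^{1-s}$, then \eqref{eq:g0} and \eqref{eq:omega} give $g'Mg\geq ce^{4x-5x/2}$, which is enough. So we may assume that
\[
H^2:=\delta_3^2h^2+\|\delta_2\|^2\leq2e^{4x}\delta_3^2h^{2-2s}.
\]
Condition on which observations fall in the cell, with $m\asymp nh$. The pairs are then i.i.d., $\ell\asymp nh/k$ and $d/\ell\leq Cke^x$.

\medskip
\emph{The iteration.} Let $b^*=G^{-1}E\widetilde Z\widetilde T$. Assumption \ref{A2} gives $\|b^*\|\leq Ch^s$. We can write
\[
b_j-b^*=(I-\eta G)(b_{j-1}-b^*)+\zeta_j,
\]
where the $\zeta_j$ are martingale differences satisfying
\[
E\{(u'\zeta_j)^2\mid b_0,\dots,b_{j-1}\}\leq C\|u\|^2(1+\|b_{j-1}\|^2)/\ell.
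\]
Summing over the coordinates and using induction gives $1+E\|b_j\|^2\leq\Lambda^j$, where $2\leq\Lambda=C(1+d/\ell)\leq e^{2x}$. Solving the recursion then gives
\[
\|Eb_k-b^*\|\leq C\lambda_0^kh^s,\qquad\Var(u'b_k)\leq C\|u\|^2\Lambda^k/\ell.
\]
Choose $C_2$ so that $\lambda_0^k\leq e^{-3x}$, and then $c_2$ so small that $\Lambda^k\leq e^{2xk}\leq n^{\epsilon/2}$.

The quantity $w'g/\ell$ is the average of $(\widetilde T-\widetilde Z'b_k)(\delta_3h\widetilde T+\widetilde Z'\delta_2)$ over the last batch, which is independent of $b_k$. Its mean is
\[
\delta_3h\,E(\widetilde T-\widetilde Z'b^*)^2+O(\lambda_0^kh^sH).
\]
The expectation here is at least $c$, and the remainder is $O(e^{-x}|\delta_3|h)$. Conditioning on $b_k$ shows that $\Var(w'g/\ell)\leq CH^2\Lambda^k/\ell$ and $E\|w\|^2\leq C\ell\Lambda^k$. Hence $|w'g|\geq c\ell|\delta_3|h$ and $\|w\|^2\leq\ell n^\epsilon$, except with probability
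\[
\frac{Ce^{4x}\Lambda^k}{\ell h^{2s}}+Cn^{-\epsilon/2}\leq Cke^{4x}n^{-3\epsilon/2}+Cn^{-\epsilon/2}\leq e^{-x}.
\]
On that event, $\|\Pi_3g\|^2\geq c\ell\kappa^2h^2n^{-\epsilon}\geq cn^\epsilon/k\geq e^x$. Now \eqref{eq:cell} gives $\pi(h)\leq Ce^{-x}$, and so $R_n\leq Cr_3e^{-x}$.\hfill$\blacksquare$

\subsection{\textbf{Proof of Theorem \ref{T:test}}}

Except on an event of probability $C/n$ for the regressors, $\widehat\delta$ and $\check\delta$ are conditionally independent and unbiased, with variances at most $CI/n$. Combining this with the second bound in Proposition \ref{P:upper} and $|\delta_3|\leq K\kappa$, we have, uniformly over the class,
\begin{align*}
T_{1n}&=\|\delta_2\|^2+O_p\big(\|\delta_2\|n^{-1/2}+\sqrt d/n\big),\\
T_{2n}&=|\delta_1+\delta_3\tau|+O_p\big(n^{-1/2}+\kappa r_1+\|\delta_2\|\big).
\end{align*}
Note that $\kappa r_1=(\kappa/n)^{1/3}\geq n^{-1/2}$. First choose $A$ so that the type I error is at most $\epsilon/2$. Next choose $A'$ so that $T_{1n}$ rejects with probability at least $1-\epsilon/2$ when $\|\delta_2\|\geq A'J_n$. If instead $\|\delta_2\|<A'J_n$ and $J\geq CJ_n$ with $C$ large, then $T_{2n}$ rejects with that probability.

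For the lower bound, take the null model in \eqref{eq:two}, with $\tau=1/2$, and let $\eta$ be small. Moving the threshold by $\eta r_1$ creates a jump $J=\eta(\kappa/n)^{1/3}$ at divergence $\eta^3/6$. This suffices if $d\leq3$.

For $d\geq4$, consider also the alternative that keeps $\tau=1/2$ and sets $\delta_2=\rho\,Oe_0$, with $O$ and $e_0$ as above and $J=\rho=\eta(d/n^2)^{1/4}$. Let $\mathbf{Z}$ collect the $Z_i$ with $Q_i>1/2$. Condition on regressors with $\|\mathbf{Z}\|^2\leq Cn$, an event whose probability tends to one. Apply Lemma \ref{L:KL} with $\nu=\mathbf{Z}\delta_2$, $t=1$, no $D$, and $v=Cn\rho^2/d$. The divergence is at most $Cn^2\rho^4/d=C\eta^4$. Pinsker's inequality completes the proof.\hfill$\blacksquare$

\section{\textbf{AUXILIARY LEMMAS}}

\begin{lemma}\label{L:design}
Let $W=(q_0,q_0+h]\subset[0,1]$ and $\bar X=(1,Z',(Q-q_0)/h)'$. Given $Q\in W$, for every $u$ we have $E(u'\bar X)^2\asymp\|u\|^2$, and $u'\bar X$ has sub-Gaussian norm at most $C\|u\|$. If $\bar{\bX}$ has $m$ independent rows with this law and $y>0$, then with probability at least $1-2e^{-y}$, all unit vectors $u$ satisfy
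\[
c\sqrt m-C\sqrt{d+y}\leq\|\bar{\bX}u\|\leq C\sqrt{m+d+y}.
\]
\end{lemma}

\begin{proof}
We have $E\{(a+Z'b)^2\mid Q=q\}\geq(a+\mu(q)'b)^2+\|b\|^2/K$ and $\|\mu(q)\|^2\leq K$. So this moment is at least $c(a^2+\|b\|^2)$. The conditional density of $(Q-q_0)/h$ lies between $K^{-2}$ and $K^2$, and integrating gives the lower bound on $E(u'\bar X)^2$. The upper bounds are immediate from Assumption \ref{A2}. After standardizing the rows, the last statement is Theorem 5.39 of Vershynin (2012).
\end{proof}

The next lemma follows from the logarithmic Sobolev inequality on the unitary group (Meckes and Meckes, 2013) by Herbst's argument.

\begin{lemma}\label{L:haar}
Let $O$ be Haar distributed on the unitary group of $\mathbb{C}^p$, and let $F$ be a real function that is $L$-Lipschitz in the Frobenius norm. Then $E\exp\{F(O)-EF(O)\}\leq\exp(CL^2/p)$ for an absolute constant $C$.
\end{lemma}

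The last lemma combines the identity of Guo \textit{et al.} (2005) with an information bound of the kind used by Russo and Zou (2016).

\begin{lemma}\label{L:KL}
Let $(O,D)$ be a random pair. Let the vector $\nu=\nu(O)$ satisfy $\|\nu\|\leq\rho$ and $Ee^{u'(\nu-E\nu)}\leq e^{v\|u\|^2/2}$ for all $u$. Let $N$ be standard normal and independent of $(O,D)$. For $t>0$, the divergence of the law of $(D,\sqrt t\,\nu+N)$ from that of $(D,N)$ is at most
\[
t\|E\nu\|^2+tv\{\mathcal{I}(O;D)+t\rho^2\}.
\]
\end{lemma}

\begin{proof}
Put $V_y=\sqrt y\,\nu+N$. The divergence equals $\frac t2E\|\nu\|^2-\mathcal{I}(\nu;V_t\mid D)$. The identity of Guo \textit{et al.} (2005), applied given $D$, states that
\[
\frac{d}{dy}\,\mathcal{I}(\nu;V_y\mid D)=\tfrac12E\|\nu-E(\nu\mid D,V_y)\|^2.
\]
So the divergence equals $\frac12\int_0^tE\|E(\nu\mid D,V_y)\|^2\,dy$.

Let $P$ be the law of $O$ and $P'$ any other law. The variational formula for the divergence gives $u'(E_{P'}\nu-E\nu)\leq\KL(P',P)+v\|u\|^2/2$. Optimizing over $u$ yields $\|E_{P'}\nu-E\nu\|^2\leq2v\,\KL(P',P)$. Take $P'$ to be the posterior law of $O$ given $(D,V_y)$ and average:
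\[
E\|E(\nu\mid D,V_y)\|^2\leq\|E\nu\|^2+2v\,\mathcal{I}(O;D,V_y).
\]
By the chain rule, $\mathcal{I}(O;D,V_y)\leq\mathcal{I}(O;D)+y\rho^2/2$. Integrating over $y$ proves the lemma.
\end{proof}

\end{document}
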